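# The Worst Case of Sparse Expert Synchronization: Tight Rates and the Exponential Cost of Expert Merging

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixture-of-experts (MoE) models can be pretrained on weakly connected GPUs by Sparse Expert Synchronization (SPES). Each node trains only its own experts, and similar experts are merged during a warm-up. The convergence theorem given for SPES assumes bounded gradients and bounded merge displacements, and it leaves a heterogeneity floor. We show that this theorem fails as stated and replace it by a bound that needs no bounded gradients and whose every term is attained. We then remove the assumption on merging. With $M$ experts, $K$ neighbors, merge strength $\alpha$ and normalized step size $\beta$, a warm-up of $T_{\mathrm w}$ rounds costs a worst-case factor $(1+\omega)^{\Theta(T_{\mathrm w})}$, up to polynomial terms, where $\omega=\min\{s\alpha,\sqrt{s\alpha\beta},s\beta\}$ and $s=\sqrt{M/K}$. The lower bound holds for $M\ge2(K+1)$, on a convex quadratic with identical data and exact gradients. Finally, we give a variant of SPES that has neither the exponential factor nor the floor.

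## 1. Introduction

Decentralized pretraining saves bandwidth by letting nodes take many steps between synchronizations. SPES (Zhang et al., 2026) also saves memory. Each of $N$ nodes updates the shared parameters and its own part of the $M$ experts for $H$ steps. The shared parameters are then averaged, and each expert is copied from its owner. During a warm-up, each expert is also moved toward its $K$ most similar peers.

Let $\mathcal G_T$ be the expected squared gradient norm, averaged over $T$ rounds. For $\eta HL\le1/4$, Theorem 1 of Zhang et al. asserts that

$$
\mathcal G_T\le\frac{4\Delta}{\eta HT}+6\eta L\Big(\frac{\sigma_\psi^2}{N}+\sigma_\Phi^2\Big)+12L^2\eta^2H^2G^2+12\zeta_\Phi^2. \tag{1}
$$

It further asserts that merging adds a term of order $LB_{\mathrm w}^2\sum_t\alpha_t^2/(\eta HT)$. Here $G$ bounds the gradients and $\alpha_tB_{\mathrm w}$ bounds the merge displacements. Both constants depend on the trajectory being analyzed. The theorem therefore cannot exclude a feedback loop in which merging creates gradients, the gradients separate the experts, and the next merge is larger.

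We show that this loop occurs and determine its speed. The paper makes three contributions.

**(i) A tight convergence bound.** Theorem 1 gives the worst case of SPES without merging, up to universal constants, and a tight merging term. It replaces bounded gradients by bounded dissimilarity. It also shows that (1) understates the floor by a factor of order $M$ and the expert noise by a factor of order $N$. The claimed merging term can be too small by a factor of order $1/(\eta HL)$.

**(ii) The cost of merging, with no assumption on displacements.** Theorem 2 bounds $B_{\mathrm w}$ in terms of the initialization and the problem constants. The bound is exponential in the warm-up length, and its exponent is tight up to a constant in all three regimes of $\omega$.

**(iii) A stable variant without a floor.** Theorem 3 shows that symmetric merging inside the local steps has polynomial cost. With rotating ownership, the method converges to stationarity on heterogeneous data.

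## 2. Related Work

**Local SGD.** With full-model updates, Koloskova et al. (2020) prove nonconvex rates without bounded gradients. Their drift term is $L^2\eta^2(H\sigma^2+H^2\zeta^2)$. We show that the drift of SPES is $N$ times larger in the worst case, because each expert reacts to its owner's copy of the shared parameters and these reactions are never averaged. Our example uses the asymmetric piecewise quadratics of Woodworth et al. (2020) and Glasgow et al. (2022). Our descent inequality is the standard one for biased SGD (Ajalloeian and Stich, 2020).

**Partial-Model Training.** Pillutla et al. (2022) analyze shared and personal blocks when each local loss depends on only one personal block. In SPES, every local loss depends on every expert. Xu et al. (2026) analyze a different expert-splitting scheme for satellite networks. Random assignment of blocks appears in Mishchenko et al. (2019) and Szlendak et al. (2022), and Sani et al. (2026) study random expert placement empirically. We take the idea of rotating ownership from these works.

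**Averaging between Models.** Symmetric averaging is a gradient step on a quadratic penalty (Yuan et al., 2016; Hanzely and Richtárik, 2020), and the graph can be optimized along with the models (Zantedeschi et al., 2020). Theorem 3 uses both ideas. The nearest-neighbor graph of SPES is directed and can contain hubs (Radovanović et al., 2010), which drive our exponential lower bound. We know of no earlier lower bound for SPES, and of no analysis of its merging rule without bounded displacements.

## 3. Worst-Case Analysis of SPES

We first fix the notation (Section 3.1), the algorithm (Section 3.2) and the assumptions (Section 3.3). The results follow in Sections 3.4 and 3.5, and all proofs are in the appendix.

### 3.1 Problem Setup and Notation

The objective is $F=\frac1N\sum_{i=1}^Nf_i$, with $N\ge2$. Its argument $\theta=(\psi,\Phi)$ consists of shared parameters $\psi$ and experts $\Phi=(\phi_1,\dots,\phi_M)$ of equal dimension. Nonempty sets $\mathcal P_1,\dots,\mathcal P_N$ partition the experts. Node $i$ owns $\mathcal P_i$, and $o(j)$ is the owner of expert $j$.

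The initial point satisfies $F(\theta^{(0)})-F_{\inf}\le\Delta$, where $F_{\inf}=\inf F$. With $\bar\phi^{(0)}$ the mean initial expert, put

$$
R_0^2=\sum_j\|\phi_j^{(0)}-\bar\phi^{(0)}\|^2,\qquad
\mathcal G_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\theta^{(t)})\|^2 .
$$

The letters $c$ and $C$ denote positive universal constants that may change between occurrences. The symbols $\lesssim$ and $\gtrsim$ hide only such constants.

### 3.2 SPES Update Rule

In round $t$, node $i$ starts from $\theta_i^0=\theta^{(t)}$ and computes

$$
\theta_i^{h+1}=\theta_i^h-\eta\,U_i\,\mathbf g_i^h,\qquad h=0,\dots,H-1 .
$$

Here $\mathbf g_i^h$ is a stochastic gradient of $f_i$, and $U_i$ projects onto $\psi$ and the experts in $\mathcal P_i$.

**Sparse synchronization.** Let $\mathcal A(v_1,\dots,v_N)$ average the shared parts of its arguments and take expert $j$ from $v_{o(j)}$. The synchronized point is $\theta^{(t+1,\mathrm{pre})}=\mathcal A(\theta_1^H,\dots,\theta_N^H)$.

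**Expert-merging warm-up.** Each expert $j$ selects a set $\mathcal Q_j$ of $K$ other experts, and

$$
\phi_j^{(t+1)}=(1-\alpha_t)\phi_j^{(t+1,\mathrm{pre})}+\frac{\alpha_t}K\sum_{k\in\mathcal Q_j}\phi_k^{(t+1,\mathrm{pre})}.
$$

The schedule $\alpha_t\in[0,1]$ is deterministic and vanishes for $t\ge T_{\mathrm w}$, where $1\le T_{\mathrm w}\le T$. The merge displacement is $\delta_t=\theta^{(t+1)}-\theta^{(t+1,\mathrm{pre})}$.

SPES selects $\mathcal Q_j$ by the cosine similarity of the experts' input weights. Our lower bounds use this rule. Our upper bounds hold for every selection rule.

### 3.3 Assumptions

**Assumption 1 (Smoothness).** Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2 (Stochastic gradients).** Given the past, the errors $\mathbf g_i^h-\nabla f_i(\theta_i^h)$ have mean zero and are independent across nodes. Their second moment is at most $\sigma_\psi^2$ on the shared block, and at most $\sigma_\Phi^2$ in total on the owned experts.

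**Assumption 3 (Heterogeneity).** For all $\theta$ and $j$,

$$
\|\nabla_{\phi_j}(f_{o(j)}-F)(\theta)\|\le\zeta_\Phi,\qquad
\frac1N\sum_i\|\nabla_\psi(f_i-F)(\theta)\|^2\le\zeta_\psi^2 .
$$

**Assumption 4 (Bounded merge displacement; used only in Theorem 1).** For all $t$, $\mathbb E\|\delta_t\|^2\le\alpha_t^2B_{\mathrm w}^2$.

These are the assumptions of Zhang et al., with independence made explicit and with $\zeta_\psi$ replacing their condition $\mathbb E\|\mathbf g_i^h\|^2\le G^2$. Under that condition, Theorems 1(a) and 2(a) hold with $\zeta_\psi=2G$ (Appendix A).

### 3.4 Main Convergence Results

Write $\gamma=\eta H$ and $\beta=\gamma L$. **Throughout, $\beta\le1/4$ and $\beta T\ge1$.** The second condition excludes only runs so short that $\Delta/(\gamma T)>L\Delta$. Define

$$
V=\frac{\sigma_\psi^2}N+N\sigma_\Phi^2,\qquad Z^2=M\zeta_\Phi^2,\qquad
D=NL^2\eta^2\big[(H-1)\sigma_\psi^2+(H-1)^2\zeta_\psi^2\big],
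$$

$$
\mathcal E=\eta LV+D+Z^2,\qquad \mathcal E_0=\eta LV+D+\beta Z^2 .
$$

Split $\{0,\dots,T-1\}$ into consecutive *windows* of $\tau=\lceil1/\beta\rceil$ rounds, adding any remainder to the last window. Every window $I$ satisfies $1\le\beta|I|\le5/2$. Put $\alpha_I=\sum_{t\in I}\alpha_t$.

**Theorem 1 (Tight convergence of SPES).**

*(a) Under Assumptions 1–4,*

$$
\mathcal G_T\lesssim\frac{\Delta}{\gamma T}+\mathcal E+\frac{LB_{\mathrm w}^2}{\gamma T}\sum_I\alpha_I^2 . \tag{2}
$$

*(b) Without merging, for all parameter values there is an instance satisfying Assumptions 1–3 with $\mathcal G_T\gtrsim\Delta/(\gamma T)+\mathcal E$. As $\eta\to0$ and $\eta T\to\infty$ with the other parameters fixed, the worst-case value of $\mathcal G_T$ tends to exactly $M\zeta_\Phi^2$.*

*(c) Let $M\ge2(K+1)$, let $\alpha_I\le1/2$ on every window, and let $\alpha_I=0$ on the last one. There is an instance satisfying Assumptions 1–4, with $\Delta=\mathcal E=0$, on which $\mathcal G_T\gtrsim\frac{LB_{\mathrm w}^2}{\gamma T}\sum_I\alpha_I^2$.*

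**Discussion.** Gradient descent needs about $1/\beta$ rounds to undo a merge. Merges within one window therefore add up before they are squared. The expression $\sum_t\alpha_t^2$ of Zhang et al. is recovered when each window contains $O(1)$ merges. Appendix B ends with explicit counterexamples to their statement.

We now drop Assumption 4. Let

$$
s=\sqrt{M/K},\qquad \alpha=\max_t\alpha_t,\qquad
\omega=\min\big\{s\alpha,\ \sqrt{s\alpha\beta},\ s\beta\big\}.
$$

**Theorem 2 (The cost of expert merging).**

*(a) Under Assumptions 1–3 alone, Assumption 4, and hence (2), holds with*

$$
B_{\mathrm w}=Cs\,(1+\omega)^{CT_{\mathrm w}}\rho,\qquad
\rho=R_0+\gamma T_{\mathrm w}\sqrt{L\Delta+\mathcal E+V/H}.
$$

*(b) Let $M\ge2(K+1)$ and $0<\alpha<1$. Suppose $\alpha_t\ge\alpha/2$ for $t<T_{\mathrm w}/2$, as holds for linear decay. There is a convex quadratic instance with $f_1=\dots=f_N$, exact gradients and arbitrarily small $R_0$ on which*

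$$
\|\nabla F(\theta^{(t)})\|^2\ge\frac{L\Delta}{(8s\beta T)^2}\Big(1+\frac{\omega}{144}\Big)^{T_{\mathrm w}}
\qquad\text{for every } T_{\mathrm w}/2\le t\le T .
$$

**Discussion.** Since $1+\omega/144\ge(1+\omega)^{1/144}$, the two exponents agree up to a constant. The three regimes of $\omega$ meet at $\alpha=\beta/s$ and $\alpha=s\beta$.

Fix all parameters except $T$ and $T_{\mathrm w}$, use linear decay, and let $T\to\infty$. In the setting of (b), the critical warm-up length is

$$
T_{\mathrm w}=\Theta\Big(\frac{\log T}{\log(1+\omega)}\Big).
$$

Below a small multiple of this length, the merging term in (2) tends to zero. Above a large multiple, the worst-case gradient tends to infinity, even at the last iterate. A decaying schedule with $T_{\mathrm w}\ll T$ is therefore not enough to make merging harmless.

### 3.5 A Stable Variant without a Floor

Fixed ownership forces the floor. Take scalar experts, $\Phi^{(0)}=0$, $\Delta\ge Z^2/(2L)$ and

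$$
f_i^\pm=\frac L2\|\Phi\|^2\pm\frac{N\zeta_\Phi}{N-1}\sum_{j\notin\mathcal P_i}\phi_j .
$$

Both instances satisfy Assumption 3 and have the same masked gradients, while $\nabla_\Phi F^\pm=L\Phi\pm\zeta_\Phi\mathbf 1$. Any method that sees only these gradients has expected squared gradient norm at least $Z^2$ on one of them.

Let $MK$ be even. For an undirected $K$-regular graph $E$ on the experts, define

$$
J_E(\Phi)=\frac1{2K}\sum_{\{j,k\}\in E}\|\phi_j-\phi_k\|^2 .
$$

Round $t$ of **balanced SPES** has three steps.

1. Choose a $K$-regular graph $E_t$. For $t\ge1$, require $J_{E_t}(\Phi^{(t)})\le J_{E_{t-1}}(\Phi^{(t)})$. Both the previous graph and a graph of least total squared distance qualify.
2. Assign $\mathcal P_1,\dots,\mathcal P_N$ to the nodes by a fresh, uniformly random cyclic shift.
3. Run the local steps. At each step, also add $\frac{\alpha_t}{HK}\sum_{k:\{j,k\}\in E_t}(\phi_k^{(t)}-\phi_j^{(t)})$ to every owned expert $j$. Synchronize, with no further merging.

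Only the graph and the shift add to the communication. During the warm-up, each node stores one extra vector of the size of its owned experts.

**Theorem 3 (Convergence of balanced SPES).** *Suppose Assumptions 1–3 hold for every cyclic shift. Let $\alpha_t$ be nonincreasing with $\alpha_0\le\beta/2$, and put $A=\sum_t\alpha_t$. Then*

$$
\mathcal G_T\lesssim(1+A)\,\frac{\Delta+\alpha_0R_0^2/\gamma}{\gamma T}+\Big(1+\frac{AT_{\mathrm w}}T\Big)\mathcal E_0 .
$$

*If step 2 is omitted, the bound holds under Assumptions 1–3 with $\mathcal E$ in place of $\mathcal E_0$.*

**Discussion.** The dependence on the warm-up is polynomial, including for schedules on which Theorem 2(b) gives exponential growth. Every term of $\mathcal E_0$ vanishes with $\eta$. For bounded $A$ and $\eta\propto T^{-1/2}$, we obtain $\mathcal G_T=O(T^{-1/2})$ at any fixed level of heterogeneity. Any $\alpha_0\le1/8$ is covered after replacing $L$ by $\max\{L,2\alpha_0/\gamma\}$.

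## 4. Conclusion

We gave a convergence bound for SPES whose terms are all attained, and removed the assumptions of bounded gradients and bounded merge displacements. The second assumption concealed an exponential factor, whose exponent we determined up to a constant. Symmetric merging inside the local steps removes this factor, and rotating ownership removes the floor.

**Limitations and Future Work.** Like Zhang et al., we analyze SGD, whereas their experiments use AdamW. Rotating ownership would require moving or resetting AdamW states. Our hard instances are not transformer losses and do not contradict those experiments, which use a few dozen merges. We leave open the constants in the exponent, the polynomial prefactors in Theorem 2, and the lower bounds for merging when $M<2(K+1)$.

## Impact Statement

The results are mathematical and concern the stability of a training method. We foresee no direct societal risk.

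## References

- Ajalloeian, A. and Stich, S. U. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.
- Glasgow, M., Yuan, H., and Ma, T. Sharp bounds for federated averaging (local SGD) and continuous perspective. AISTATS, 2022.
- Hanzely, F. and Richtárik, P. Federated learning of a mixture of global and local models. arXiv:2002.05516, 2020.
- Koloskova, A., Loizou, N., Boreiri, S., Jaggi, M., and Stich, S. U. A unified theory of decentralized SGD with changing topology and local updates. ICML, 2020.
- Mishchenko, K., Hanzely, F., and Richtárik, P. 99% of distributed optimization is a waste of time: The issue and how to fix it. arXiv:1901.09437, 2019.
- Pillutla, K., Malik, K., Mohamed, A., Rabbat, M., Sanjabi, M., and Xiao, L. Federated learning with partial model personalization. ICML, 2022.
- Radovanović, M., Nanopoulos, A., and Ivanović, M. Hubs in space: Popular nearest neighbors in high-dimensional data. JMLR, 2010.
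- Sani, L., et al. FoMoE: Breaking the full-replica barrier with a federation of MoEs. arXiv:2606.19025, 2026.
- Szlendak, R., Tyurin, A., and Richtárik, P. Permutation compressors for provably faster distributed nonconvex optimization. ICLR, 2022.
- Woodworth, B., et al. Is local SGD better than minibatch SGD? ICML, 2020.
- Xu, A., Zhang, Z., Liu, Z., and Cui, S. EMS-FL: Federated tuning of mixture-of-experts in satellite-terrestrial networks via expert-driven model splitting. arXiv:2602.19485, 2026.
- Yuan, K., Ling, Q., and Yin, W. On the convergence of decentralized gradient descent. SIAM Journal on Optimization, 2016.
- Zantedeschi, V., Bellet, A., and Tommasi, M. Fully decentralized joint learning of personalized models and collaboration graphs. AISTATS, 2020.
- Zhang, J., Xiao, C., Wu, A., Zhang, X., and Zhang, L. Pretraining a large language model using distributed GPUs: A memory-efficient decentralized paradigm. arXiv:2602.11543, 2026. We refer to Appendix A of the version with this title.

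## Appendix

Appendix A analyzes a single round. Appendices B, C and D prove Theorems 1, 2 and 3. We write

$$
\|X\|_{\mathrm{rms}}=(\mathbb E\|X\|^2)^{1/2},\qquad g_t=\|\nabla F(\theta^{(t)})\|_{\mathrm{rms}},\qquad a_t=\|\delta_t\|_{\mathrm{rms}} .
$$

These moments are finite, by induction on the steps.

## A. Analysis of One Round

**Lemma 1.** *Suppose Assumptions 1–3 hold. Condition on the past at the start of round $t$, and put $\theta=\theta^{(t)}$ and $g=\|\nabla F(\theta)\|$. Then*

$$
\theta^{(t+1,\mathrm{pre})}=\theta-\gamma\big(\nabla F(\theta)+b+\chi+\xi\big),
$$

*where $\mathbb E\xi=0$, $\mathbb E\|\xi\|^2\le V/H$, $\|\chi\|\le Z$ and $\|b\|_{\mathrm{rms}}\le3\beta g+C\sqrt{\mathcal E_0}$.*

**1) A reference path.** Comparing each node with $\theta$ would count their common motion $N$ times. We compare them instead with the path

$$
\bar\theta^0=\theta,\qquad\bar\theta^{h+1}=\bar\theta^h-\eta\big(\nabla_\psi F(\bar\theta^h),0\big).
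$$

One step changes the gradient by at most $\eta L\|\nabla F(\bar\theta^h)\|$. Hence, for $h\le H$,

$$
\|\nabla F(\bar\theta^h)-\nabla F(\theta)\|\le(e^\beta-1)g\le1.2\beta g,\qquad\|\nabla F(\bar\theta^h)\|\le1.3g .
$$

**2) Decomposition.** Let $\xi,\chi,b$ be the averages over $h<H$ of

$$
\begin{aligned}
\xi^h&=\mathcal A\big((\mathbf g_i^h-\nabla f_i(\theta_i^h))_i\big),\\
\chi^h&=\mathcal A\big((\nabla f_i(\bar\theta^h))_i\big)-\nabla F(\bar\theta^h),\\
b^h&=\mathcal A\big((\nabla f_i(\theta_i^h)-\nabla f_i(\bar\theta^h))_i\big)+\nabla F(\bar\theta^h)-\nabla F(\theta).
\end{aligned}
$$

The $\xi^h$ are martingale differences with second moment at most $V$. Each $\chi^h$ has zero shared part and $M$ expert parts of norm at most $\zeta_\Phi$. Since $\|\mathcal A((v_i)_i)\|^2\le\sum_i\|v_i\|^2$,

$$
\|b\|_{\mathrm{rms}}\le LR+1.2\beta g,\qquad R^2:=\max_{h<H}\sum_i\mathbb E\|\theta_i^h-\bar\theta^h\|^2 .
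$$

**3) Bounding the drift.** The increment of $\theta_i^h-\bar\theta^h$ is $-\eta$ times

$$
U_i\big(\nabla f_i(\theta_i^h)-\nabla f_i(\bar\theta^h)\big)+\big[U_i\nabla f_i(\bar\theta^h)-(\nabla_\psi F(\bar\theta^h),0)\big]+U_i\big(\mathbf g_i^h-\nabla f_i(\theta_i^h)\big).
$$

Stack these vectors over $i$. The shared parts of the bracket have total norm at most $\sqrt N\zeta_\psi$. Its expert parts together form $\nabla_\Phi F(\bar\theta^h)+\chi^h_\Phi$. Minkowski's inequality and orthogonality of the noise give

$$
R\le\beta R+\eta(H-1)\big(\sqrt N\zeta_\psi+Z+1.3g\big)+\eta\sqrt{(H-1)N(\sigma_\psi^2+\sigma_\Phi^2)} .
$$

Therefore $LR\le\frac43\big(1.3\beta g+\beta Z+2\sqrt D+\sqrt{\beta\eta LV}\big)$. The lemma follows because $\frac43\cdot1.3+1.2<3$. ∎

**Pre-merge descent.** Let $\Psi$ be $L'$-smooth with $\gamma L'\le1/2$. Let $\theta^+=\theta-\gamma(v+e+\nu)$, where $v=\nabla\Psi(\theta)$ and $\mathbb E\nu=0$. Smoothness gives

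$$
\mathbb E\Psi(\theta^+)\le\Psi(\theta)-\gamma\,\mathbb E\langle v,v+e\rangle+L'\gamma^2\,\mathbb E\big(\|v+e\|^2+\|\nu\|^2\big).
$$

Using $2\langle v,v+e\rangle=\|v\|^2+\|v+e\|^2-\|e\|^2$, we obtain

$$
\mathbb E\Psi(\theta^+)\le\Psi(\theta)-\frac\gamma2\|v\|^2+\frac\gamma2\mathbb E\|e\|^2+L'\gamma^2\mathbb E\|\nu\|^2 . \tag{3}
$$

Take $\Psi=F$, $e=b+\chi$ and $\nu=\xi$. By convexity, $(3\beta g+y)^2\le3\beta g^2+y^2/(1-3\beta)$. Thus

$$
\begin{aligned}
\mathbb EF(\theta^{(t+1,\mathrm{pre})})-\mathbb EF(\theta^{(t)})
&\le-\frac{\gamma(1-3\beta)}2g_t^2+\frac{\gamma(Z+C\sqrt{\mathcal E_0})^2}{2(1-3\beta)}+\gamma\eta LV\\
&\le-\frac\gamma8g_t^2+C\gamma\mathcal E .
\end{aligned}\tag{4}
$$

**The bounded-gradient case.** The constant $\zeta_\psi$ was used only at the points $\bar\theta^h$. Put $S^2=\frac1N\sum_i\|\nabla f_i(\theta)\|^2$. By smoothness, the root-mean-square dissimilarity at $\bar\theta^h$ is at most $S+1.3\beta g\le2S$. The condition of Zhang et al. gives $\mathbb ES^2\le G^2$. The proofs of Theorems 1(a) and 2(a) use the bound on $b$ only in unconditional mean square, so they apply with $\zeta_\psi=2G$.

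## B. Proof of Theorem 1

**1) Upper bound.** Smoothness at $\theta^{(t+1)}$ shows that merging raises $\mathbb EF$ by at most $a_tg_{t+1}+La_t^2/2$. Summing (4),

$$
\frac\gamma8\sum_{t<T}g_t^2\le\Delta+C\gamma T\mathcal E+\sum_{t<T}\Big(a_tg_{t+1}+\frac L2a_t^2\Big). \tag{5}
$$

For a window $I$, put $a_I=\sum_{t\in I}a_t$ and $\bar g_I^2=|I|^{-1}\sum_{t\in I}g_t^2$. The noise terms of different rounds are orthogonal. For $t,t'\in I$, Lemma 1 therefore gives

$$
\|\theta^{(t+1)}-\theta^{(t')}\|_{\mathrm{rms}}\le\gamma|I|\big(2\bar g_I+C\sqrt{\mathcal E}\big)+\gamma\sqrt{|I|V/H}+a_I .
$$

Choose $t'$ with $g_{t'}\le\bar g_I$. Since $\beta|I|\le5/2$ and $\beta V/H=\eta LV$, smoothness yields $g_{t+1}\le C(\bar g_I+\sqrt{\mathcal E})+La_I$. Young's inequality and $1/(\gamma|I|)\le L$ then give

$$
\sum_{t\in I}\Big(a_tg_{t+1}+\frac L2a_t^2\Big)\le\frac\gamma{16}\sum_{t\in I}g_t^2+C\gamma|I|\mathcal E+CLa_I^2 .
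$$

Substituting in (5) and using $a_I\le B_{\mathrm w}\alpha_I$ proves (a).

**2) Optimization, noise and floor.** For (b), it suffices to attain each term on a separate instance. Gradients are exact unless noise is specified.

- *Optimization.* Take $f_i=\mu\psi^2/2$ with $\mu=1/(4\gamma T)\le L$ and initial gap $\Delta$. Since $(1-\eta\mu)^{HT}\ge3/4$, every squared gradient is at least $9\mu\Delta/8$.

- *Noise.* Take $f_i=L\|\theta\|^2/2$ and $\theta^{(0)}=0$. Each node has Gaussian noise of variance $\sigma_\psi^2$ on a scalar $\psi$, and of variance $\sigma_\Phi^2$ on one owned coordinate. Then
$$g_t^2=L^2\eta^2V\sum_{k<Ht}(1-\eta L)^{2k}\ge\tfrac12\eta LV(1-e^{-2\beta t}).$$

- *Floor.* Take scalar experts, $\Phi^{(0)}=0$ and $f_i=\frac L2\|\Phi\|^2+\sum_jc_{ij}\phi_j$. Set $c_{ij}=\zeta_\Phi$ if $i=o(j)$, and $c_{ij}=-\zeta_\Phi/(N-1)$ otherwise. Then
$$g_t^2=Z^2\big(1-(1-\eta L)^{Ht}\big)^2\ge Z^2(1-e^{-\beta t})^2.$$

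At least a third of the rounds have $\beta t\ge1/2$, so these three terms are attained. The last example and the first line of (4) also give the limit $Z^2$.

**3) Drift.** Let $H\ge2$ and $\psi\in\mathbb R^N$. Number the experts so that node $k$ owns the scalar $\phi_k$. Start at zero, with

$$
F=\sum_{k=1}^Nq(\phi_k-\psi_k),\qquad q(u)=\frac\lambda2\big(u^2+\max(u,0)^2\big),\qquad\lambda=\frac L{64}.
$$

The derivative $q'$ is $2\lambda$-Lipschitz, and $|q'(u)|\ge\lambda|u|$. We use two instances. In the first, $f_i=F+\zeta_\psi\langle e_i-\mathbf 1/N,\psi\rangle$. In the second, $f_i=F$, and node $i$ has Gaussian noise of variance $\sigma_\psi^2$ on coordinate $\psi_i$.

Fix $k$. Let $u_t=\phi_k^{(t)}-\psi_k^{(t)}$, and let $u_i^h$ be the local version on node $i$. Then

$$
u_i^h=u_t+w_i^h-\eta(1+\mathbf 1_{i=k})\sum_{h'<h}q'(u_i^{h'}),
$$

where $w_i^h$ is $\eta$ times the accumulated gradient perturbation on coordinate $\psi_k$. Put $\bar w=\mathbb E|w_k^{H-1}|$. In both instances, $\sum_i\mathbb Ew_i^h=0$ and $\mathbb Ew_k^h\ge0$ for $h\le H$. For $h<H$ we also have

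$$
\mathbb E|w_i^h|\le\bar w,\qquad\mathbb E|w_k^h|\ge\frac{h}{H-1}\bar w .
$$

Since $q'(w)=\lambda(w+\max(w,0))$, it follows that

$$
\frac1H\sum_{h<H}\mathbb E\Big[q'(w_k^h)+\frac1N\sum_iq'(w_i^h)\Big]\ge\frac{\lambda\bar w}4 .
$$

The error $\epsilon=\max_{i,\,h<H}\mathbb E|u_i^h-w_i^h|$ satisfies $\epsilon\le\mathbb E|u_t|+4\gamma\lambda(\epsilon+\bar w)$. As $4\gamma\lambda\le1/64$, we get $\epsilon\le2\mathbb E|u_t|+\bar w/32$. Synchronization now gives

$$
\begin{aligned}
\mathbb Eu_{t+1}-\mathbb Eu_t
&=-\eta\sum_{h<H}\mathbb E\Big[q'(u_k^h)+\frac1N\sum_iq'(u_i^h)\Big]\\
&\le-\frac{\gamma\lambda\bar w}4+4\gamma\lambda\epsilon
\le-\frac{\gamma\lambda\bar w}8+8\gamma\lambda\,\mathbb E|u_t| .
\end{aligned}
$$

Let $\bar u=\frac1T\sum_{t<T}\mathbb E|u_t|$. Summing gives $-\mathbb E|u_t|\le-\gamma\lambda t\bar w/8+8\gamma\lambda T\bar u$. Averaging over $t$,

$$
(1+8\gamma\lambda T)\,\bar u\ge\gamma\lambda(T-1)\bar w/16 .
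$$

Since $\gamma\lambda T\ge1/64$ and $T\ge4$, we have $\bar u\gtrsim\bar w$. Jensen's inequality and summation over $k$ give $\mathcal G_T\gtrsim NL^2\bar w^2$. In the first instance, $\bar w\ge\eta(H-1)\zeta_\psi/2$. In the second, $\bar w=\eta\sigma_\psi\sqrt{2(H-1)/\pi}$. Both parts of $D$ are attained, which proves (b).

**4) Effect of merging.** Let expert $j$ consist of input weights and a scalar $x_j$. Give $K+1$ experts the input weights $e_0$, and give all others the orthogonal weights $e_1$. Each group then merges only within itself.

Put $\kappa=(K+1)/K\le2$. Choose $x^*$ supported on the first group, with zero sum and $\|x^*\|=B_{\mathrm w}/\kappa$. Take $f_i=\frac L2\|x-x^*\|^2$ and start at $x^*$. Then $x^{(t)}=(1-y_t)x^*$, where

$$
y_0=0,\qquad y_{t+1}=\varrho y_t+\kappa\alpha_t(1-\varrho y_t),\qquad\varrho=(1-\eta L)^H\ge1-\beta .
$$

Since $\kappa\alpha_t\le1$, we have $y_t\in[0,1]$ and $\|\delta_t\|\le\alpha_tB_{\mathrm w}$.

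Fix a window $I$ other than the last, and let $Y$ be the maximum of $y_t$ over $I\cup(I+1)$. Summing $y_{t+1}-y_t\ge\alpha_t(1-Y)-\beta Y$ over $I$ gives $Y\ge\alpha_I/4$. Since $y_{t+1}\ge(1-\beta)y_t$, we have $y_t\gtrsim\alpha_I$ throughout the next window. That window contributes at least $c\beta^{-1}L^2B_{\mathrm w}^2\alpha_I^2$ to $\sum_tg_t^2$. Summing over $I$ proves (c). ∎

**Counterexamples to the earlier statement.** The following three instances have zero initial gap and satisfy all assumptions of Zhang et al.

- The floor example has $G\le2Z$. As $\eta\to0$ and $\eta T\to\infty$, the right side of (1) tends to $12\zeta_\Phi^2$, while $\mathcal G_T\to M\zeta_\Phi^2$. So (1) fails for $M>12$.
- The noise example with $\sigma_\psi=0$ has $G$ bounded uniformly in $\eta$. The right side of (1) is $6\eta L\sigma_\Phi^2+O(\eta^2)$, while $\liminf_T\mathcal G_T\ge\eta LN\sigma_\Phi^2/2$. So (1) fails for $N>12$.
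- In step 4, take $T=2\tau$ and $\alpha_t=1/(2\tau)$ on the first window. Then $G\le LB_{\mathrm w}$, and the claimed bound with merging is $O(\beta L^2B_{\mathrm w}^2)$. In fact $\mathcal G_T\gtrsim L^2B_{\mathrm w}^2$.

## C. Proof of Theorem 2

**1) A norm that merging cannot increase.** For $x=(x_1,\dots,x_M)$, define the top-$K$ norm

$$
|x|_K=\max_{|S|=K}\Big(\sum_{j\in S}\|x_j\|^2\Big)^{1/2},\qquad\text{so that}\qquad|x|_K\le\|x\|\le s|x|_K .
$$

Let $(Wx)_j=\frac1K\sum_{k\in\mathcal Q_j}x_k$. By Jensen's inequality, $\|(Wx)_j\|^2\le|x|_K^2/K$. Hence $|Wx|_K\le|x|_K$ and $\|Wx-x\|\le2s|x|_K$, whatever the sets $\mathcal Q_j$ are.

Take $x_j=\phi_j-\bar\phi^{(0)}$. Merging maps $x$ to $(1-\alpha_t)x+\alpha_tWx$, so it does not increase $|x|_K$. By Lemma 1,

$$
\|\theta^{(t+1,\mathrm{pre})}-\theta^{(t)}\|_{\mathrm{rms}}\le2\gamma g_t+C\gamma\sqrt{\mathcal E+V/H}. \tag{6}
$$

Set $P_t=C\rho+2\gamma\sum_{t'<t}g_{t'}$ with $C$ large enough. For $t\le T_{\mathrm w}$, the root mean squares of $|x^{(t)}|_K$, $|x^{(t,\mathrm{pre})}|_K$ and $\|\psi^{(t)}-\psi^{(0)}\|$ are at most $P_t$. Consequently

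$$
a_t\le2s\alpha_tP_{t+1}\qquad(t<T_{\mathrm w}). \tag{7}
$$

For (a), it remains to show that $P_{T_{\mathrm w}}\lesssim(1+\omega)^{CT_{\mathrm w}}\rho$.

**2) The rate $s\beta$.** We have $\|\theta^{(t)}-\theta^{(0)}\|_{\mathrm{rms}}\le P_t+sP_t+R_0\le3sP_t$. Smoothness gives $\|\nabla F\|^2\le2L(F-F_{\inf})$, and so $g_t\le\sqrt{2L\Delta}+3sLP_t$. Thus

$$
P_{t+1}\le(1+6s\beta)P_t+2\gamma\sqrt{2L\Delta},
$$

which implies $P_{T_{\mathrm w}}\lesssim(1+s\beta)^{6T_{\mathrm w}}\rho$.

**3) The rates $s\alpha$ and $\sqrt{s\alpha\beta}$.** Let $\Gamma_t=\mathbb EF(\theta^{(t)})-F_{\inf}$. By (6), the gradient at the pre-merge point has root mean square at most $2g_t+C\beta\sqrt{\mathcal E+V/H}$. Combine (4), smoothness at that point and Young's inequality. Since $\beta V/H\le\mathcal E$, this gives

$$
\Gamma_{t+1}\le\Gamma_t-\frac\gamma8g_t^2+2g_ta_t+La_t^2+C\gamma\mathcal E .
$$

Let $p$ be the least number with $p\ge s\alpha$ and $\omega':=\min\{p,\sqrt{p\beta}\}\ge1/T_{\mathrm w}$. Put

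$$
y=\sqrt{p\beta},\qquad\mu=p/\gamma,\qquad\mathcal V_t=\Gamma_t+\mu P_t^2 .
$$

From (7) and $P_{t+1}^2-P_t^2\le4\gamma g_tP_{t+1}$,

$$
\mathcal V_{t+1}\le\mathcal V_t+\Big[8pg_tP_{t+1}-\frac\gamma8g_t^2\Big]+4y^2\mu P_{t+1}^2+C\gamma\mathcal E .
$$

Since $g_t^2\le2L\mathcal V_t$, we have $\sqrt\mu\,P_{t+1}\le(1+3y)\sqrt{\mathcal V_t}$. There are two cases.

- If $p\le\beta$, then $\omega'=p$, $y\le1/4$ and $y^2\le p$. Maximizing over $g_t$ bounds the bracket by $128p\mu P_{t+1}^2$. The total coefficient of $\mathcal V_t$ is at most $1+Cp$.
- If $p>\beta$, then $\omega'=y$. Dropping the negative term bounds the bracket by $12y(1+3y)\mathcal V_t$. The total coefficient is at most $1+12y(1+3y)+4y^2(1+3y)^2$.

In both cases $\mathcal V_{t+1}\le(1+\omega')^C\mathcal V_t+C\gamma\mathcal E$. Therefore

$$
P_{T_{\mathrm w}}^2\le(1+\omega')^{CT_{\mathrm w}}\Big(P_0^2+\frac{\Delta+C\gamma T_{\mathrm w}\mathcal E}{\mu}\Big).
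$$

The choice of $p$ gives $1/\mu\le\min\{\gamma T_{\mathrm w},\,\gamma^2LT_{\mathrm w}^2\}$, so the last factor is at most $C\rho^2$. It also gives

$$
(1+\omega')^{T_{\mathrm w}}\le e\,\big(1+\min\{s\alpha,\sqrt{s\alpha\beta}\}\big)^{T_{\mathrm w}}.
$$

Together with step 2, this proves (a).

**4) The hard instance.** Each expert now consists of input weights and a scalar $x_j$. Call $K+1$ experts *hubs*, and call the other $m=M-K-1$ experts *followers*. Hubs have input weights $e_0$. Follower $l$ has input weights $e_0+\varepsilon e_l$, where the vectors $e_0,e_l$ are orthonormal and $\varepsilon>0$.

The hub–hub, hub–follower and follower–follower cosines are $1$, $(1+\varepsilon^2)^{-1/2}$ and $(1+\varepsilon^2)^{-1}$. So each hub selects the other hubs, and each follower selects $K$ hubs. Merging only replaces $\varepsilon$ by $(1-\alpha_t)\varepsilon>0$, and the objective will not depend on the input weights. The pattern therefore persists under any tie-breaking.

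Use the coordinates $u_j=\frac12\sqrt{K+1}\,x_j$ for hubs and $v_l=\sqrt m\,x_l$ for followers. Set

$$
f_i=F=F^\circ+\frac\lambda2\|x\|^2,\qquad
F^\circ=\frac{L}{4(K+1)m}\sum_{j,l}(v_l-u_j)^2,\qquad\lambda=\frac1{4\gamma T}.
$$

Since $(v-u)^2\le\frac54v^2+5u^2$, we have $0\le F^\circ\le\frac{5L}{16}\|x\|^2$. Also $\lambda\le L/4$. Thus $F$ is an $L$-smooth convex quadratic with minimum zero.

First run SPES on $F^\circ$. Write $\bar u,\bar v$ for the means in a node's local copy. A local step changes the owned coordinates by

$$
u_j\leftarrow u_j+\frac{\eta L}8(\bar v-u_j),\qquad v_l\leftarrow v_l+\frac{\eta L}2(\bar u-v_l).
$$

Merging replaces each $u_j$ by a convex combination of hub values, and sets

$$
v_l\leftarrow(1-\alpha_t)v_l+\frac{\alpha_t\kappa}K\sum_{j\in\mathcal Q_l}u_j,\qquad\kappa=2\sqrt{\frac m{K+1}} .
$$

The condition $M\ge2(K+1)$ gives $\max\{2,s\}\le\kappa\le2s$. Once the selected sets are fixed, every round is a linear map with nonnegative entries, for any ownership partition.

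**5) Exponential growth.** Put $z=\omega/(9\beta)\le s/9$ and $r=\beta z/16=\omega/144$. Note that $\kappa-1-z\ge s/4$. Apply the map of a round $t<T_{\mathrm w}/2$ to the state $u\equiv1$, $v\equiv1+z$.

During the local steps, all values stay in $[1,1+z]$. Each follower falls by at most $\beta z/2=8r$, and each hub rises by at most $\beta z/8$. Hence $\bar v-u_j\ge z/2$ throughout, and each hub gains at least $r$ on its owner. After merging, every hub is at least $1+r$. Every follower is at least

$$
1+z-8r+\alpha_t(\kappa-1-z)\ \ge\ 1+z-8r+\frac{s\alpha}8\ \ge\ (1+r)(1+z).
$$

The last inequality holds because $\omega\le s\alpha$ and $\omega^2\le s\alpha\beta$ imply

$$
9r+rz=\frac\omega{16}+\frac{\omega^2}{1296\beta}\le\frac{s\alpha}8 .
$$

So the round multiplies this state by at least $1+r$ in every coordinate.

Start the run with all $x_j$ equal, scaled so that $u\equiv1$ and $v\equiv\kappa\ge1+z$. Then $R_0\le\varepsilon\sqrt M$. By nonnegativity of the maps, all coordinates $u_j,v_l$ are at least $(1+r)^n$ after $n=\lceil T_{\mathrm w}/2\rceil$ rounds. Later rounds preserve this lower bound, since local steps take convex combinations and $\kappa\ge1$.

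**6) From large iterates to large gradients.** Now run SPES on $F$, and use its selected sets in the comparison above. Each masked local-step matrix of $F^\circ$ has diagonal entries at least $1/2$. The corresponding matrix of $F$ therefore dominates $1-2\eta\lambda$ times it, entry by entry. Over the whole run, the factor lost is at least $(1-2\eta\lambda)^{HT}\ge1/2$.

For $n\le t\le T$, every hub thus has $u_j\ge\frac12(1+r)^n$, which gives $\|x^{(t)}\|\ge(1+r)^n$. Since $\langle\nabla_xF,x\rangle\ge\lambda\|x\|^2$,

$$
\|\nabla F(\theta^{(t)})\|^2\ge\lambda^2(1+r)^{T_{\mathrm w}} .
$$

The initial gap is at most $\frac L2(4+\kappa^2)\le4Ls^2$. Multiply the initial scalars by $\sqrt{\Delta/(4Ls^2)}$. The gap becomes at most $\Delta$, and by linearity the last display becomes the bound in (b). ∎

## D. Proof of Theorem 3

**1) A penalized objective.** Put $\lambda_t=\alpha_t/\gamma\le L/2$ and $F_t=F+\lambda_tJ_{E_t}$. The Hessian of $J_{E_t}$ is a normalized graph Laplacian, with spectrum in $[0,2]$. Hence $F_t$ is $2L$-smooth, $\|\nabla J_{E_t}\|^2\le4J_{E_t}$ and $J_{E_0}(\Phi^{(0)})\le R_0^2$.

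Round $t$ is an ordinary SPES round, without merging, on the functions

$$
\tilde f_i(\theta)=f_i(\theta)+\lambda_t\langle\nabla J_{E_t}(\Phi^{(t)}),\Phi\rangle .
$$

A common linear term changes none of the constants in Assumptions 1–3. Lemma 1 does not need the objective to be bounded below, so it applies to the $\tilde f_i$ for each shift. Their average gradient at $\theta^{(t)}$ is $\nabla F_t(\theta^{(t)})$.

**2) Rotation removes the bias.** The reference path in Lemma 1 does not depend on the shift, and each expert has a uniformly random owner. Hence $\mathbb E\chi=0$. Given the shift, $\xi$ has mean zero, so $\mathbb E\|\xi+\chi\|^2\le V/H+Z^2$. Apply (3) with $\Psi=F_t$, $L'=2L$, $e=b$ and $\nu=\xi+\chi$. As in (4),

$$
\mathbb EF_t(\theta^{(t+1)})\le\mathbb EF_t(\theta^{(t)})-\frac\gamma8\mathbb E\|\nabla F_t(\theta^{(t)})\|^2+C\gamma\mathcal E_0 .
$$

With fixed ownership, take $e=b+\chi$ and $\nu=\xi$ instead. This replaces $\mathcal E_0$ by $\mathcal E$, here and below.

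**3) Telescoping.** The rule for $E_{t+1}$ and the inequality $\lambda_{t+1}\le\lambda_t$ give $F_{t+1}(\theta^{(t+1)})\le F_t(\theta^{(t+1)})$. Let $\mathcal V_t=\mathbb EF_t(\theta^{(t)})-F_{\inf}\ge0$. Then $\mathcal V_0\le\Delta+\alpha_0R_0^2/\gamma$, and

$$
\mathcal V_t\le\mathcal V_0+C\gamma t\mathcal E_0,\qquad
\gamma\sum_{t<T}\mathbb E\|\nabla F_t(\theta^{(t)})\|^2\lesssim\mathcal V_0+\gamma T\mathcal E_0 .
$$

Finally, $\nabla F=\nabla F_t-\lambda_t\nabla J_{E_t}$ and $\lambda_t\mathbb EJ_{E_t}(\Phi^{(t)})\le\mathcal V_t$. Therefore

$$
\gamma g_t^2\le2\gamma\,\mathbb E\|\nabla F_t(\theta^{(t)})\|^2+8\alpha_t\mathcal V_t .
$$

Summing over $t$, with $\alpha_t=0$ for $t\ge T_{\mathrm w}$, gives

$$
\gamma\sum_{t<T}g_t^2\lesssim(1+A)\mathcal V_0+\gamma(T+AT_{\mathrm w})\mathcal E_0 .
$$

Dividing by $\gamma T$ proves the theorem. ∎
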